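# Smoothing functions and barriers for symmetric gauge cones: the trade-off between parameter and distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular cone has smoothing functions whose quality does not depend on the dimension. We study how far this extends to the epigraph cone of an arbitrary symmetric gauge function $N$, applied to a vector or to the singular values of a matrix. A smoothing function has parameter $\sigma$ if the induced approximation of the projection has error at most $\sqrt\sigma\mu$ and a $\mu^{-1}$-Lipschitz Jacobian. Let $\Delta_k(N)$ be the largest factor by which $N$ can grow when a block of coordinates is replaced by a block of the same Euclidean length, no coordinate of either block carrying more than $1/k$ of the squared length. Let $0<\varepsilon\leqslant1$. We prove that if a convex cone approximates the epigraph within a factor $\alpha$ and has a smoothing function with parameter $\sigma$, then $(1+\varepsilon)\alpha\geqslant\Delta_k(N)$ for all $k\geqslant C\sigma\varepsilon^{-8}$. Conversely, we construct an approximation within the factor $(1+\varepsilon)\Delta_k(N)$ which has a self-concordant barrier and a smoothing function with parameter at most $Ck\varepsilon^{-6}$. The constants are absolute. Thus, on these cones, smoothing functions and barriers are equally powerful, up to a factor $1+\varepsilon$ in the distortion and a factor polynomial in $1/\varepsilon$ in the parameter.

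*Keywords*: nonsymmetric cone; circular cone; smoothing function; self-concordant barrier; symmetric gauge function

*MSC 2020*: 90C25, 90C33, 90C51, 52A21

## 1. Introduction

The *circular cone* with half-aperture $\theta\in(0,\pi/2)$ is
$$\mathbb C_\theta=\{(t,x)\in\mathbb R\times\mathbb R^n;\ \|x\|\leqslant t\tan\theta\},$$
where $\|\cdot\|$ is the Euclidean norm. It is the simplest of the *norm cones*
$$\mathbb K_N=\{(t,x)\in\mathbb R\times E;\ N(x)\leqslant t\}.$$
In this paper $N$ is a *symmetric gauge function*, that is, a norm on $\mathbb R^n$ invariant under permutations and sign changes of the coordinates. The space $E$ is either $\mathbb R^n$ or a matrix space $\mathbb R^{n\times m}$ with $m\geqslant n$. In the second case $N$ is applied to the singular values. This class contains the $p$-order cones and the cones of the Orlicz, Ky Fan and Schatten norms. In general these cones are nonsymmetric.

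Given a closed convex cone $\mathbb L$ with dual cone $\mathbb L^*$ and a map $F$, the cone complementarity problem is to find $(u,v)$ with
$$u\in\mathbb L,\quad v\in\mathbb L^*,\quad\langle u,v\rangle=0,\quad v=F(u).\tag{1.1}$$
Smoothing algorithms replace the first three conditions by a smooth equation $\varphi(\mu,u,v)=0$ and let $\mu\downarrow0$. Fukushima et al. [7] constructed such functions for the second-order cone. Miao et al. [11] and Tang and Chen [15] treated the circular cone, and the iteration counts reported in [15] vary little with the dimension. Chua and Li [5] derived smoothing functions for general cones from barriers. Dai et al. [6] proved that a smoothing Newton method for symmetric cone programming has the same $\sqrt\nu$ dependence on the barrier parameter $\nu$ as short-step interior-point methods.

Less is known about the limits of these constructions. Nesterov and Nemirovskii [13] and Hildebrand [8] gave lower bounds on barrier parameters. Recent results for $p$-order cones and for the three-dimensional power cone are in [9], [17]. Bubeck et al. [3] showed that, for fixed $p>2$, a sign-invariant barrier for the $\ell_p^n$ ball has parameter of order at least $n$, up to logarithmic factors. They obtained weaker bounds without invariance, and asked whether optimal barriers inherit the symmetries of the body. Samakhoana and Grimmer [14] found the optimal approximations of a cone by sets with Lipschitz normals. Newton methods need one more derivative, namely a Lipschitz Jacobian of the smoothed projection.

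We ask which norm cones can be smoothed as well as the circular cone, and what is lost for the others. For $\alpha\geqslant1$, call a closed convex cone $\mathbb L$ an *$\alpha$-approximation* of $\mathbb K_N$, or an approximation with *distortion* $\alpha$, if
$$\mathbb K_{\alpha N}\subseteq\mathbb L\subseteq\mathbb K_N.\tag{1.2}$$
No invariance is required of $\mathbb L$. A solution of (1.1) over $\mathbb L$ satisfies all conditions of the problem over $\mathbb K_N$, except that the dual constraint $N^*(\bar v)\leqslant v_0$ on $v=(v_0,\bar v)$ is relaxed to $N^*(\bar v)\leqslant\alpha v_0$.

The answer is given by one sequence of numbers. For an integer $k\geqslant1$, call $x\in\mathbb R^n$ *$k$-flat* if $\sqrt k\,\|x\|_\infty\leqslant\|x\|$. Call $(x,y)$ a *$k$-pair on the index set $I$* if $x$ and $y$ agree outside $I$, the blocks $x_I$ and $y_I$ are $k$-flat, and $\|x_I\|=\|y_I\|$. Put
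$$\Delta_k(N)=\sup\Big\{\frac{N(y)}{N(x)};\ x\ne0,\ (x,y)\text{ is a $k$-pair on some }I\Big\}.\tag{1.3}$$
For a circular cone all these numbers equal 1. We prove the following for every $\varepsilon\in(0,1]$, with the parameter of a smoothing function as in Definition 3.1.

- If some $\alpha$-approximation of $\mathbb K_N$ has a smoothing function with parameter $\sigma$, then $(1+\varepsilon)\alpha\geqslant\Delta_k(N)$ for all $k\geqslant C\sigma\varepsilon^{-8}$ (Theorem 4.1).
- For every $k$, some $(1+\varepsilon)\Delta_k(N)$-approximation of $\mathbb K_N$ has an invariant self-concordant barrier, and a smoothing function, with parameter at most $Ck\varepsilon^{-6}$ (Theorem 5.1).

So $k\mapsto\Delta_k(N)$ describes the whole trade-off between parameter and distortion, with no loss depending on the dimension or on the norm. At the price of a factor $1+\varepsilon$ in the distortion and $C\varepsilon^{-14}$ in the parameter, any smoothing function can be converted into a barrier, any barrier can be made invariant, and both can be transferred from vectors to matrices. We also find the exact infimum of the distortions attainable with a dimension-free parameter. These results concern existence; we do not claim that the barriers are cheap to evaluate.

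The lower bound uses averaging over symmetries as an obstruction to smooth approximation, an idea going back to Nemirovskii and Semenov [12] and Wells [16]. The upper bound uses the barrier calculus of [13] and the familiar reduction of a symmetric gauge function to sums of largest entries (see [1], [4]). Its main additional ingredient is a nested representation of these sums in which the sum of the $j$ largest entries costs only $O(j)$.

Section 2 collects the tools, and Section 3 defines the parameter of a smoothing function. The two bounds are proved in Sections 4 and 5. Section 6 gives consequences and examples, and Section 7 concludes.

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. For $x\in\mathbb R^n$, the vector $x_I$ agrees with $x$ on $I$ and vanishes on the complement $I^c$. The vector $\mathbf 1_j$ has $j$ ones followed by zeros. Inequalities, minima and positive parts of vectors are taken coordinatewise. The Euclidean projection onto $\mathbb L$ is $\Pi_{\mathbb L}$. A convex body is a compact convex set with nonempty interior.

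## 2. Preliminaries

Matrix spaces carry the trace inner product, and $\mathbb R^n$ is identified with the diagonal matrices. For $x\in E$, let $s(x)\in\mathbb R^n$ be the nonincreasing vector of singular values, or of moduli if $E=\mathbb R^n$. For a symmetric gauge function $N$ we write $N(x)=N(s(x))$. This applies in particular to $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the Ky Fan norms $\|x\|_{(j)}=s_1(x)+\dots+s_j(x)$.

*Invariant* means invariant under signed permutations if $E=\mathbb R^n$, and under $X\mapsto UXV$ with $U,V$ orthogonal in the matrix case. By von Neumann's theorem (see [2], [10]), the invariant norms on $E$ are exactly the functions $N\circ s$, and the dual norm of $N\circ s$ is $N^*\circ s$.

A symmetric gauge function does not increase when the moduli of the coordinates are decreased, or when some coordinates are replaced by their mean. The sequence $\Delta_k(N)$ is nonincreasing, equals 1 for $k\geqslant n$, and is unchanged when $N$ is multiplied by a positive constant.

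Let $G$ be a closed convex set with nonempty interior and let $\nu\geqslant1$. A *$\nu$-barrier* for $G$ is a convex $C^3$ function $f$ on $\operatorname{int}G$ which tends to $+\infty$ at the boundary and satisfies
$$|D^3f[h,h,h]|\leqslant2\,(D^2f[h,h])^{3/2},\qquad(Df[h])^2\leqslant\nu\,D^2f[h,h].$$
By [13], such a function also satisfies
$$|D^3f[h_1,h_2,h_3]|\leqslant2\prod_{i=1}^3(D^2f[h_i,h_i])^{1/2},\qquad\langle\nabla f(u),u'-u\rangle\leqslant\nu\quad(u'\in G).\tag{2.1}$$
We use the following rules from [13], Sections 2.3–2.5 and 5.1.

- **(B1)** The sum of barriers for sets with a common interior point is a barrier for their intersection, and the parameters add. Composition with an affine map whose range meets the interior preserves the parameter.
- **(B2)** If $f$ is a $\nu$-barrier for a convex body $G$ and $A$ is a linear surjection, then $z\mapsto\min\{f(u);\ Au=z\}$ is a $\nu$-barrier for $AG$.
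- **(B3)** If $f$ is a $\nu$-barrier for the unit ball of a norm $M$, then $400(f(x/t)-2\nu\ln t)$ is a logarithmically homogeneous $800\nu$-barrier for $\mathbb K_M$. Its Legendre transform, evaluated at the opposite point, is such a barrier for $\mathbb K_M^*=\mathbb K_{M^*}$.
- **(B4)** Every convex body in $\mathbb R^d$ has a $Cd$-barrier.

## 3. Smoothing functions and their parameters

The first three conditions in (1.1) are equivalent to $u=\Pi_{\mathbb L}(u-v)$. We judge a smoothing function by the equation that it substitutes for this one.

**Definition 3.1.** Let $\sigma\geqslant1$. A function $\varphi(\mu,u,v)$ is a *smoothing function for $\mathbb L$ with parameter $\sigma$* if for every $\mu>0$ there is a $C^1$ map $P_\mu$ on the whole space such that
$$\varphi(\mu,u,v)=0\iff u=P_\mu(u-v)$$
and, for all $z$ and $z'$,
$$\|P_\mu(z)-\Pi_{\mathbb L}(z)\|\leqslant\sqrt\sigma\,\mu,\qquad\|P_\mu'(z)-P_\mu'(z')\|\leqslant\mu^{-1}\|z-z'\|.\tag{3.1}$$

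Jacobians are measured in the operator norm. Bounds $a\mu$ and $b/\mu$ in place of $\sqrt\sigma\mu$ and $1/\mu$ give $\sigma=\max\{1,(ab)^2\}$ after rescaling $\mu$. Thus $\sqrt\sigma$ is the ratio of the smoothing error to the length scale on which the Jacobian varies. Only the zero set of $\varphi$ enters the definition. The map $P_\mu$ need not be a gradient, monotone or equivariant.

The next construction is the barrier-based smoothing of [5]. We include the short proof of the estimates that we need.

**Theorem 3.1.** *If $\mathbb L$ has a $\nu$-barrier, then it has a smoothing function with parameter $\nu$.*

*Proof.* Let $f$ be the barrier and let $P(z)$ minimize $f(u)+\frac12\|u-z\|^2$. Put $u=P(z)$ and $u^0=\Pi_{\mathbb L}(z)$. Then $u-z=-\nabla f(u)$ and $\langle u-u^0,u^0-z\rangle\geqslant0$. By (2.1),
$$\|u-u^0\|^2\leqslant\langle u-u^0,u-z\rangle=\langle\nabla f(u),u^0-u\rangle\leqslant\nu.$$
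With $H=\nabla^2f(u)$ and $T=(\mathrm{Id}+H)^{-1}$, implicit differentiation gives $P'(z)=T$ and
$$\langle h_1,P''(z)[h_2,h_3]\rangle=-D^3f(u)[Th_1,Th_2,Th_3].$$
Since $\|THT\|\leqslant\frac14$, (2.1) shows that $P'$ is $\frac14$-Lipschitz. Take $P_\mu(z)=\mu P(z/\mu)$ and $\varphi(\mu,u,v)=u-P_\mu(u-v)$. As $\Pi_{\mathbb L}$ is positively homogeneous, (3.1) follows. □

The circular cone has the 2-barrier $-\ln(t^2\tan^2\theta-\|x\|^2)$. Up to rescaling $\mu$, the resulting zero set is that of the Chen–Harker–Kanzow–Smale and Fischer–Burmeister functions which are regularized in [15]. Hence these two functions have parameter 2 for every dimension and aperture.

**Remark 3.1.** Regularization may add a term $\omega(\mu)\|z\|$ to the first bound in (3.1), where $\omega(\mu)\to0$ as $\mu\downarrow0$. This cannot lower the attainable parameter. Indeed, by the Arzelà–Ascoli theorem, the maps $z\mapsto P_\mu(\mu z)/\mu$ then have a subsequential limit which satisfies (3.1) with $\mu=1$.

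## 4. A lower bound for all smoothing functions

In this section $\mathbb L$ is an $\alpha$-approximation of $\mathbb K_N$ which has a smoothing function with parameter $\sigma$, and $P=P_1$. Let $\Gamma$ be the group of signed permutations of $\mathbb R^n$. We first show that a smooth equivariant map is almost radial on any block of small coordinates.

**Lemma 4.1.** *Let $V\colon\mathbb R^n\to\mathbb R^n$ have a 1-Lipschitz Jacobian and satisfy $V(gx)=gV(x)$ for all $g\in\Gamma$. For every $x$ and every nonempty index set $I$ there is $a\in\mathbb R$ such that*
$$\|V(x)_I-ax_I\|\leqslant4\|x_I\|_\infty\|x_I\|.$$

*Proof.* Put $\varrho=\|x_I\|_\infty$. The component $V_i$ is odd in $x_i$, so it vanishes at $x-x_ie_i$. Taylor's formula at $x$ gives
$$|V_i(x)-x_i\,\partial_iV_i(x)|\leqslant\tfrac12x_i^2.$$
Fix $j\in I$ and put $a=\partial_jV_j(x)$. For $i\in I$, let $g$ exchange the coordinates $i$ and $j$. From $V'(gx)=gV'(x)g^\top$ we get $\partial_iV_i(gx)=a$. Therefore $|\partial_iV_i(x)-a|\leqslant\|x-gx\|\leqslant2\sqrt2\varrho$. Together these estimates give $|V_i(x)-ax_i|\leqslant4\varrho|x_i|$ for all $i\in I$. □

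The cone $\mathbb L$ need not be invariant, so we average its squared distance function. For $t\in\mathbb R$ and $x\in\mathbb R^n\subseteq E$ put
$$\Phi(t,x)=\frac1{2|\Gamma|}\sum_{g\in\Gamma}\operatorname{dist}((t,gx),\mathbb L)^2.$$
This function is $C^1$, is $\Gamma$-invariant in $x$, and is positively homogeneous of degree two.

**Lemma 4.2.** *If $(x,y)$ is a $k$-pair on $I$, then for every $t\in\mathbb R$,*
$$|\Phi(t,x)-\Phi(t,y)|\leqslant10\,(\sigma/k)^{1/4}\|x_I\|^2.$$

*Proof.* Put $R=\|x_I\|$. We may assume that $R>0$ and $x,y\geqslant0$. Let $J\colon\mathbb R\times E\to\mathbb R^n$ be the orthogonal projection onto $\{0\}\times\mathbb R^n$, and define
$$V(w)=\frac1{|\Gamma|}\sum_{g\in\Gamma}g^\top J\big((t,gw)-P(t,gw)\big).$$
The same formula with $\Pi_{\mathbb L}$ in place of $P$ gives $\nabla_w\Phi(t,w)$. Hence $\|V(w)-\nabla_w\Phi(t,w)\|\leqslant\sqrt\sigma$, and $V$ satisfies the assumptions of Lemma 4.1.

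Join $x$ to $y$ by the circular arc
$$w(\tau)=x_{I^c}+R\,\frac{(1-\tau)x_I+\tau y_I}{\|(1-\tau)x_I+\tau y_I\|},\qquad0\leqslant\tau\leqslant1.$$
Since $\langle x_I,y_I\rangle\geqslant0$, the denominator is at least $R/\sqrt2$ and the arc has length at most $2R$. In particular, $\|w(\tau)_I\|_\infty\leqslant\sqrt2R/\sqrt k$. The tangent vector is supported on $I$ and is orthogonal to $w(\tau)_I$. Integrating along the arc and using Lemma 4.1, we obtain
$$|\Phi(t,x)-\Phi(t,y)|\leqslant2R\big(\sqrt\sigma+6R^2/\sqrt k\big).$$
Apply this estimate to $\lambda t,\lambda x,\lambda y$ with $\lambda>0$ and divide by $\lambda^2$. The bound becomes $2R(\sqrt\sigma/\lambda+6\lambda R^2/\sqrt k)$. Its minimum over $\lambda$ is $4\sqrt6\,(\sigma/k)^{1/4}R^2$, and $4\sqrt6<10$. □

We now pass from distances to the norm $N$. It is important that the error term below does not involve the coordinates outside $I$.

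**Lemma 4.3.** *Let $(x,y)$ be a $k$-pair on $I$, and let $z\in\mathbb R^n$ satisfy $N^*(z)\leqslant1$. Then*
$$\langle y,z\rangle\leqslant\alpha N(x)+5\,(\sigma/k)^{1/8}\|x_I\|\,\|z_I\|.\tag{4.1}$$

*Proof.* For $\lambda>0$ put
$$t=\alpha N(x)-\lambda,\qquad\tilde x=x+\lambda z_{I^c},\qquad\tilde y=y+\lambda z_{I^c}.$$
Then $(\tilde x,\tilde y)$ is again a $k$-pair on $I$. By (1.2), $(\alpha N(x),gx)\in\mathbb L$ for every $g\in\Gamma$. Hence
$$\Phi(t,\tilde x)\leqslant\tfrac12\lambda^2(1+\|z_{I^c}\|^2).$$
The vector $\zeta=\lambda(-1,gz)$ has a nonpositive inner product with every element of $\mathbb K_N$, and so with every element of $\mathbb L$. Thus $\frac12\operatorname{dist}(u,\mathbb L)^2\geqslant\langle u,\zeta\rangle-\frac12\|\zeta\|^2$ for all $u$. Taking $u=(t,g\tilde y)$ and averaging over $g$, we get
$$\Phi(t,\tilde y)\geqslant\lambda\big(\langle y,z\rangle-\alpha N(x)\big)+\tfrac12\lambda^2(1+\|z_{I^c}\|^2)-\tfrac12\lambda^2\|z_I\|^2.$$
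Subtracting the two estimates and using Lemma 4.2 gives
$$\langle y,z\rangle-\alpha N(x)\leqslant\frac{10}\lambda(\sigma/k)^{1/4}\|x_I\|^2+\frac\lambda2\|z_I\|^2.$$
Taking the infimum over $\lambda$ proves (4.1), since $\sqrt{20}<5$. □

**Theorem 4.1.** *Let $N$ be a symmetric gauge function, let $E=\mathbb R^n$ or $E=\mathbb R^{n\times m}$, and let $\varepsilon\in(0,1]$. If some $\alpha$-approximation of $\mathbb K_N$ has a smoothing function with parameter $\sigma$, then*
$$\Delta_k(N)\leqslant(1+\varepsilon)\alpha\qquad\text{for all }k\geqslant10^{12}\sigma\varepsilon^{-8}.$$

*Proof.* Put $j=\lceil10^8\sigma\rceil$. Then $j\leqslant2\cdot10^8\sigma\leqslant k$ and $5(\sigma/j)^{1/8}\leqslant\frac12$. Let $v$ and $w$ be $j$-flat with $N^*(w)\leqslant1$. We claim that
$$\|v\|\,\|w\|\leqslant2\alpha N(v).\tag{4.2}$$
This is trivial if $w=0$. Otherwise apply (4.1), with $z=w$, to the $j$-pair $(v,\|v\|w/\|w\|)$ on $\{1,\dots,n\}$. It gives $\|v\|\|w\|\leqslant\alpha N(v)+\frac12\|v\|\|w\|$, which is (4.2).

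Now let $(x,y)$ be a $k$-pair on $I$. We may assume that $x,y\geqslant0$ and $R=\|x_I\|>0$, so that $|I|\geqslant k\geqslant j$. Choose $z\geqslant0$ with $N^*(z)=1$ and $\langle y,z\rangle=N(y)$. Let $S\subseteq I$ consist of the indices of $j$ largest entries of $z$ in $I$. Let $w$ be obtained from $z_I$ by replacing the entries in $S$ by their mean. Then $w$ is $j$-flat and $N^*(w)\leqslant1$. By (4.2) with $v=x_I$,
$$R\|w\|\leqslant2\alpha N(x).$$
Moreover, $\|z_{I\setminus S}\|\leqslant\|w\|$ and $\sum_{i\in S}z_i\leqslant\sqrt j\,\|w\|$. Apply (4.1) to $z_{S^c}$, and use $y_i\leqslant R/\sqrt k$ for $i\in S$. This yields
$$\begin{aligned}N(y)&=\langle y,z_{S^c}\rangle+\langle y,z_S\rangle\leqslant\alpha N(x)+\big(5(\sigma/k)^{1/8}+\sqrt{j/k}\big)R\|w\|\\&\leqslant\alpha N(x)\big(1+10(\sigma/k)^{1/8}+2\sqrt{j/k}\big).\end{aligned}$$
The last two terms in the bracket are at most $0.32\varepsilon$ and $0.03\varepsilon$, respectively. □

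## 5. Construction of the barrier

We work in $E=\mathbb R^{n\times m}$. The vector case follows by restriction to diagonal matrices. The building blocks are the norms
$$q_j(x)=\max\{\|x\|_\infty,\ \|x\|/\sqrt j\},\qquad j=1,2,\dots,$$
and their duals. The unit ball of $q_j$ in $\mathbb R^n$ lies in the cube and contains $\mathbf 1_j$ if $j\leqslant n$. Therefore
$$\|x\|_{(j)}\leqslant q_j^*(x)\leqslant\|x\|_1\qquad(j\leqslant n).\tag{5.1}$$

**Lemma 5.1.** *The cones $\mathbb K_{q_j}$ and $\mathbb K_{q_j^*}$ have invariant $Cj$-barriers.*

*Proof.* On the open unit ball of $q_j$ consider
$$f_1(X)=-\ln\det\begin{bmatrix}\mathrm{Id}&X\\X^\top&\mathrm{Id}\end{bmatrix},\qquad f_2(X)=-\ln(j-\|X\|^2).$$
Both functions are self-concordant and invariant, and $f_1+f_2$ tends to $+\infty$ at the boundary. The function $f_2$ is a 1-barrier for a Euclidean ball.

To estimate $Df_1$, assume that $X$ is diagonal with entries $s_i\in[0,1)$. The block matrix has eigenvectors $(e_i,\pm e_i)/\sqrt2$ with eigenvalues $1\pm s_i$. In an orthonormal eigenbasis, $D^2f_1[Y,Y]$ is a sum of nonnegative terms, and we keep only the diagonal ones. This gives
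$$Df_1[Y]=\sum_i\frac{2s_iY_{ii}}{1-s_i^2},\qquad D^2f_1[Y,Y]\geqslant\sum_i\Big(\frac{Y_{ii}^2}{(1-s_i)^2}+\frac{Y_{ii}^2}{(1+s_i)^2}\Big)\geqslant\sum_i\frac{2Y_{ii}^2}{(1-s_i^2)^2}.$$
By the Cauchy–Schwarz inequality and $\|X\|^2<j$, we have $(Df_1[Y])^2\leqslant2j\,D^2f_1[Y,Y]$. Hence $f_1+f_2$ is a $(2j+1)$-barrier for the unit ball of $q_j$. Now apply (B3). □

The next lemma controls several Ky Fan norms at once. It rests on the classical formula
$$\|z\|_{(j)}=\min_w\{\|w\|_1+j\|z-w\|_\infty\}\tag{5.2}$$
(see [2]). We bound $z-w$ through a chain of differences, all but the last of which can be chosen of small rank.

**Lemma 5.2.** *Let $1\leqslant j_1<\dots<j_r=\kappa\leqslant n$, let $\varepsilon\in(0,1]$, and let $\Omega\subseteq\mathbb R_+^{r+1}$ be a convex body. For $z\in E$ define $T(z)\in\mathbb R^{r+1}$ by*
$$T_0(z)=q_\kappa^*(z),\qquad T_l(z)=\|z\|_{(j_l)}+\frac{\varepsilon j_l}\kappa\,q_\kappa^*(z)\quad(1\leqslant l\leqslant r).$$
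*There is an invariant convex body $Z\subseteq E$, with an invariant barrier of parameter at most $C(j_1+\dots+j_r+\kappa\varepsilon^{-2})$, such that:*

(a) *if $z\in Z$, then some $t\in\Omega$ satisfies $q_\kappa^*(z)\leqslant t_0$ and $\|z\|_{(j_l)}\leqslant t_l$ for $1\leqslant l\leqslant r$;*

(b) *if $T(z)\in\Omega$, then $z\in Z$.*

*Proof.* Put $j_{r+1}=\lceil\kappa\varepsilon^{-2}\rceil$. Let $W$ be the set of all $z,w_1,\dots,w_r\in E$, $u_1,\dots,u_r\in\mathbb R$ and $t\in\Omega$ which satisfy $q_\kappa^*(z)\leqslant t_0$ and
$$q_{j_{l+1}}(w_{l+1}-w_l)\leqslant u_l-u_{l+1},\qquad q_{j_l}^*(w_l)+j_lu_l\leqslant t_l\qquad(1\leqslant l\leqslant r),\tag{5.3}$$
where $w_{r+1}=z$ and $u_{r+1}=0$. The first inequalities force $u_1\geqslant\dots\geqslant u_r\geqslant0$, so $W$ is compact and convex. All constraints hold strictly when the matrices vanish, $t\in\operatorname{int}\Omega$, and $u_1>\dots>u_r>0$ are small.

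By Lemma 5.1, (B1) and (B4), the body $W$ has a barrier with the stated parameter which is invariant under the simultaneous action on $z,w_1,\dots,w_r$. Let $Z$ be the projection of $W$ onto the variable $z$. Then (B2) gives the required barrier for $Z$.

To prove (a), sum the first inequalities in (5.3) from $l$ to $r$. This gives $\|z-w_l\|_\infty\leqslant u_l$. Then (5.1) yields
$$\|z\|_{(j_l)}\leqslant\|w_l\|_{(j_l)}+j_lu_l\leqslant t_l.$$

To prove (b), we may assume by invariance that $z=s(z)\in\mathbb R^n$. Put
$$t=T(z),\qquad w_l=(z-z_{j_l}\mathbf 1_n)_+,\qquad u_l=z_{j_l}+\varepsilon q_\kappa^*(z)/\kappa\qquad(1\leqslant l\leqslant r).$$
Since $\|w_l\|_1+j_lz_{j_l}=\|z\|_{(j_l)}$, the second inequalities in (5.3) follow from (5.1). For $l<r$, the vector $w_{l+1}-w_l$ has at most $j_{l+1}$ nonzero entries, all in $[0,u_l-u_{l+1}]$. This gives the first inequality for $l<r$.

Finally, $v=z-w_r=\min\{z,z_\kappa\mathbf 1_n\}$ satisfies $\|v\|_\infty\leqslant u_r$. It is $\kappa$-flat, so $q_\kappa(v)=\|v\|/\sqrt\kappa$. From $\|v\|^2\leqslant\langle v,z\rangle\leqslant q_\kappa(v)q_\kappa^*(z)$ we obtain
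$$\|v\|\leqslant q_\kappa^*(z)/\sqrt\kappa\leqslant\sqrt{j_{r+1}}\,u_r.$$
Thus the first inequality also holds for $l=r$. □

We now bring in the norm $N$. Fix $k\leqslant n$ and $\varepsilon\in(0,1]$, and put
$$\Delta=\Delta_k(N),\qquad\kappa=\min\{n,\lceil k\varepsilon^{-4}\rceil\}.$$
Multiplying $N$ by a constant rescales the axis of the cone, which changes neither distortions nor barrier parameters. We may therefore assume that
$$\max\{\|v\|;\ v\in\mathbb R^n\text{ is $k$-flat},\ N(v)\leqslant1\}=\sqrt k.\tag{5.4}$$
Let $k\leqslant j\leqslant n$, and let $w\in\mathbb R^n$ satisfy $q_j(w)\leqslant1$. By increasing moduli within $[0,1]$ we can turn $w$ into a vector of length $\sqrt j$. That vector is $k$-flat, so (1.3) gives $N(w)\leqslant\Delta N(v)$ for every $k$-flat $v$ of length $\sqrt j$. Take first $j=k$ and a maximizer $v$ in (5.4), and then $j=\kappa$ and $v=\mathbf 1_\kappa$. We obtain
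$$N\leqslant\Delta\,q_k,\qquad N\leqslant\Delta\,N(\mathbf 1_\kappa)\,q_\kappa.\tag{5.5}$$

**Lemma 5.3.** *Let $x\in\mathbb R^n$ be nonnegative and nonincreasing with $N(x)\leqslant1$. There are $d\in[0,1]$ and a nonincreasing vector $h$, with $0\leqslant h\leqslant x$ and $h_i=0$ for $i>\kappa$, such that $q_\kappa(x-h)\leqslant d$ and*
$$N(h+dv)\leqslant(1+2\varepsilon)\Delta\qquad\text{whenever }v\geqslant0,\ q_\kappa(v)\leqslant1.\tag{5.6}$$

*Proof.* If $x$ has at most $\kappa$ nonzero entries, take $h=x$ and $d=0$. Otherwise $\kappa<n$, so $\kappa\geqslant k\varepsilon^{-4}$. By continuity there is $d>0$ with
$$\sum_i\min\{x_i,d\}^2=\kappa d^2.\tag{5.7}$$
Put $h=(x-d\mathbf 1_n)_+$. By (5.7), $h$ has at most $\kappa$ nonzero entries and $q_\kappa(x-h)=d$. The vector $x-h$ is $k$-flat and $N(x-h)\leqslant1$. Hence (5.4) gives $\kappa d^2\leqslant k$, and so $d\leqslant\varepsilon^2$.

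Let $y=h+dv$ and $I=\{i;\ x_i\leqslant\varepsilon\}$. We have $|I^c|\leqslant k\varepsilon^{-2}$. This is clear if $|I^c|<k$, and otherwise it follows by applying (5.4) to the vector $\varepsilon\mathbf 1_{|I^c|}\leqslant x$.

For every $i$, considering the cases $x_i\leqslant d$ and $x_i>d$ separately, we find
$$0\leqslant y_i\leqslant\max\{x_i,d\},\qquad y_i^2-x_i^2\leqslant d^2v_i^2-\min\{x_i,d\}^2.$$
Thus $y_{I^c}\leqslant x_{I^c}$ and $\|y_I\|_\infty\leqslant\varepsilon$. Summing the last inequality over $I$ and using (5.7), we get
$$\|y_I\|^2-\|x_I\|^2\leqslant\kappa d^2-(\kappa-|I^c|)d^2=|I^c|\,d^2\leqslant\varepsilon^2k.$$
We can therefore write $y_I=y'+y''$, where $y'$ and $y''$ are nonnegative multiples of $y_I$ with $\|y'\|\leqslant\|x_I\|$ and $\|y''\|\leqslant\varepsilon\sqrt k$. Then $q_k(y'')\leqslant\varepsilon$, and (5.5) gives $N(y'')\leqslant\varepsilon\Delta$.

If $\|y'\|\leqslant\varepsilon\sqrt k$, the same argument gives $N(x_{I^c}+y')\leqslant1+\varepsilon\Delta$. Otherwise both $y'$ and $x'=(\|y'\|/\|x_I\|)x_I$ are $k$-flat, and (1.3) gives
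$$N(x_{I^c}+y')\leqslant\Delta\,N(x_{I^c}+x')\leqslant\Delta.$$
In both cases $N(y)\leqslant N(x_{I^c}+y')+N(y'')\leqslant(1+2\varepsilon)\Delta$. □

**Theorem 5.1.** *Let $N$ be a symmetric gauge function, let $E=\mathbb R^n$ or $E=\mathbb R^{n\times m}$, let $k\geqslant1$ be an integer, and let $\varepsilon\in(0,1]$. There is a symmetric gauge function $M$ with*
$$N\leqslant M\leqslant(1+\varepsilon)\Delta_k(N)\,N$$
*such that $\mathbb K_M$ has an invariant logarithmically homogeneous barrier, and a smoothing function, with parameter at most $Ck\varepsilon^{-6}$.*

*Proof.* Since $\Delta_k(N)=\Delta_n(N)$ for $k>n$, we may assume $k\leqslant n$ and use the notation above. Let $j_1<\dots<j_r=\kappa$ be the distinct values of $\min\{\kappa,\lfloor(1+\varepsilon)^i\rfloor\}$ for $i=0,1,\dots$. Their sum is at most $3\kappa/\varepsilon$. For every integer $j\in[1,\kappa]$ there is an index $l(j)$ with $j\leqslant j_{l(j)}\leqslant(1+\varepsilon)j$.

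For each $x$ as in Lemma 5.3, fix the corresponding $d$ and $h$, put $h_{\kappa+1}=0$, and define a linear form on $\mathbb R^{r+1}$ by
$$\ell_x(t)=d\,t_0+\sum_{j=1}^\kappa(h_j-h_{j+1})\,t_{l(j)}.$$
Its coefficients are nonnegative and bounded uniformly in $x$. Choose $b>0$ so large that $T(z)\in[0,b]^{r+1}$ whenever $N^*(z)\leqslant1$. Then
$$\Omega=\{t\in[0,b]^{r+1};\ \ell_x(t)\leqslant1\text{ for all such }x\}$$
is a convex body. Let $Z$ be given by Lemma 5.2. Its barrier has parameter at most $C\kappa\varepsilon^{-2}\leqslant Ck\varepsilon^{-6}$. With $\beta=(1+\varepsilon)(1+3\varepsilon)\Delta$, we claim that
$$\{z;\ N^*(z)\leqslant1/\beta\}\subseteq Z\subseteq\{z;\ N^*(z)\leqslant1\}.\tag{5.8}$$
We shall use the identities
$$\sum_{j=1}^\kappa(h_j-h_{j+1})\|z\|_{(j)}=\langle h,s(z)\rangle,\qquad\sum_{j=1}^\kappa(h_j-h_{j+1})\,j=\|h\|_1.$$

Let $z\in Z$, and take $t$ from Lemma 5.2(a). For every $x$ as above,
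$$\langle x,s(z)\rangle\leqslant\langle h,s(z)\rangle+d\,q_\kappa^*(z)\leqslant\ell_x(t)\leqslant1.$$
The supremum of the left-hand side over $x$ is $N^*(z)$. This proves the second inclusion.

For the first inclusion, note that $\|z\|_{(j_{l(j)})}\leqslant(1+\varepsilon)\|z\|_{(j)}$. Therefore
$$\ell_x(T(z))\leqslant(1+\varepsilon)\Big(\langle h,s(z)\rangle+d\,q_\kappa^*(z)+\varepsilon\frac{\|h\|_1}\kappa q_\kappa^*(z)\Big).$$
Choose $v\geqslant0$ with $q_\kappa(v)\leqslant1$ and $\langle v,s(z)\rangle=q_\kappa^*(z)$. By (5.6), the first two terms in the bracket sum to
$$\langle h+dv,s(z)\rangle\leqslant(1+2\varepsilon)\Delta\,N^*(z).$$
Dualizing the second inequality in (5.5) gives $q_\kappa^*\leqslant\Delta N(\mathbf 1_\kappa)N^*$. Averaging the first $\kappa$ entries of $h$ gives $\|h\|_1N(\mathbf 1_\kappa)/\kappa\leqslant N(h)\leqslant1$. So the third term is at most $\varepsilon\Delta N^*(z)$. Altogether $\ell_x(T(z))\leqslant\beta N^*(z)$, and Lemma 5.2(b) gives the first inclusion.

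Let $M$ be the support function of $\beta Z$. It is an invariant norm, and (5.8) means that $N\leqslant M\leqslant\beta N$. The unit ball of $M^*$ is $\beta Z$, so (B3) gives the required barrier for $\mathbb K_M$. Since $\beta\leqslant(1+7\varepsilon)\Delta$, it remains to replace $\varepsilon$ by $\varepsilon/7$, undo the normalization (5.4), and apply Theorem 3.1. □

## 6. Consequences and examples

The first consequence is an approximate converse of Theorem 3.1. For the cones considered here, it also gives an approximate answer to the question on symmetric barriers raised in [3], Remark 3.

**Corollary 6.1.** *Let $N$ be a symmetric gauge function. Suppose that some $\alpha$-approximation of $\mathbb K_N\subseteq\mathbb R\times\mathbb R^n$ has a smoothing function or a barrier with parameter $\sigma$. Then for every $\varepsilon\in(0,1]$, and for $E=\mathbb R^n$ as well as every $E=\mathbb R^{n\times m}$, the cone $\mathbb K_N\subseteq\mathbb R\times E$ has a $(1+\varepsilon)\alpha$-approximation with an invariant $C\sigma\varepsilon^{-14}$-barrier.*

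*Proof.* By Theorem 3.1 it suffices to treat smoothing functions. Apply Theorems 4.1 and 5.1 with $\varepsilon/3$ in place of $\varepsilon$ and with $k=\lceil10^{12}\sigma(3/\varepsilon)^8\rceil$. □

The second consequence determines how closely a family of cones can share the dimension-free behaviour of the circular cone.

**Corollary 6.2.** *Let $N$ be a symmetric gauge function on the finitely supported sequences, and let $N_n$ be its restriction to $\mathbb R^n$. Consider those $\alpha$ for which the cones $\mathbb K_{N_n}$ have $\alpha$-approximations with smoothing functions whose parameters are bounded in $n$. Their infimum, with $\inf\emptyset=\infty$, equals*
$$\lim_{k\to\infty}\ \sup_n\Delta_k(N_n).$$
*The same holds with barriers in place of smoothing functions.*

*Proof.* If $\alpha$ is attainable with smoothing functions, Theorem 4.1 bounds the limit by $(1+\varepsilon)\alpha$ for every $\varepsilon\in(0,1]$. Conversely, by Theorem 5.1, every finite number $(1+\varepsilon)\sup_n\Delta_k(N_n)$ is attainable with barriers. Theorem 3.1 completes the proof. □

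The following examples apply to both vectors and matrices.

**Example 6.1** ($p$-order and Schatten cones). Let $N=\|\cdot\|_p$ with $p\in[1,\infty]\setminus\{2\}$, and put $\gamma=|1/2-1/p|$. For $k\leqslant n$, Hölder's inequality shows that the values of $N$ on $k$-flat unit vectors lie between those at $\mathbf 1_k/\sqrt k$ and $\mathbf 1_n/\sqrt n$. Adjoining common coordinates does not increase a ratio of $p$-norms that is at least 1. Hence
$$\Delta_k(N)=(n/k)^\gamma.$$
Apply Theorems 4.1 and 5.1 with $\varepsilon=1$. For $\alpha\geqslant2$, the infimum of the parameters of smoothing functions over all $\alpha$-approximations, and likewise that of barriers, lies between
$$\max\{1,\ c\,n(2\alpha)^{-1/\gamma}\}\qquad\text{and}\qquad C\big(1+n(\alpha/2)^{-1/\gamma}\big).$$
The lower bound holds for all $\alpha\geqslant1$. By (B3), its case $\alpha=1$ includes the bound for arbitrary barriers conjectured in [3].

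**Example 6.2** (Ky Fan cones). Let $N=\|\cdot\|_{(j)}$ with $j\leqslant\sqrt n$, and put $\alpha_0=\sqrt{n/j}$. By (5.2) and the Cauchy–Schwarz inequality, $N\leqslant\sqrt j\,\|\cdot\|\leqslant\alpha_0N$. So a circular cone is an $\alpha_0$-approximation, with parameter 2.

Comparing the unit vectors proportional to $\mathbf 1_{\max\{j,k\}}$ and $\mathbf 1_n$ gives
$$\Delta_k(N)\geqslant\sqrt{n/\max\{j,k\}}$$
for $k\leqslant n$, and the bound is trivial for $k>n$. Theorem 4.1 with $\varepsilon=\frac12$ now shows that every distortion $\alpha\leqslant\alpha_0/2$ forces a parameter of at least $cn/\alpha^2\geqslant4cj$. Thus improving on the circular cone by a factor of two raises the parameter from 2 to at least order $j$.

**Example 6.3.** Let $N=\|\cdot\|+\|\cdot\|_p$ with $p>2$. For a $k$-pair on $I$ we have $N(y)\leqslant N(x)+\|y_I\|_p$, so $\Delta_k(N)\leqslant1+k^{1/p-1/2}$. Hence every distortion $\alpha>1$ is attainable with a parameter independent of the dimension. In contrast, the best distortion attainable by a circular cone about the $t$-axis tends to 2 as $n\to\infty$.

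## 7. Conclusions

For the cone of any symmetric gauge function, on vectors or on matrices, the numbers $\Delta_k(N)$ determine the least distortion compatible with a given parameter. This holds up to a factor $1+\varepsilon$ in the distortion and a factor polynomial in $1/\varepsilon$ in the parameter, and the answer is the same for arbitrary smoothing functions and for invariant self-concordant barriers. Accurate approximations with a small parameter exist precisely when the norm depends on each flat block of coordinates almost only through its Euclidean length, as it does for the circular cone.

The powers of $\varepsilon$ have not been optimized. For the exact cone we obtain only lower bounds, and all our lower bounds concern parameters rather than iteration counts. Efficient evaluation of the barriers of Section 5 remains open, as does the extension to cones invariant under permutations alone.

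## References

[1] *A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten*: Approximate near neighbors for general symmetric norms. Proc. 49th ACM Symposium on Theory of Computing, 2017, 902–913.

[2] *R. Bhatia*: Matrix Analysis. Graduate Texts in Mathematics 169. Springer, New York, 1997.

[3] *S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li*: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. Proc. 50th ACM Symposium on Theory of Computing, 2018; arXiv:1711.01328.

[4] *D. Chakrabarty, C. Swamy*: Approximation algorithms for minimum norm and ordered optimization problems. Proc. 51st ACM Symposium on Theory of Computing, 2019, 126–137.

[5] *C. B. Chua, Z. Li*: A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. SIAM J. Optim. *23* (2013), 745–769.

[6] *Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang*: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

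[7] *M. Fukushima, Z.-Q. Luo, P. Tseng*: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. *12* (2001), 436–460.

[8] *R. Hildebrand*: A lower bound on the barrier parameter of barriers for convex cones. Math. Program. *142* (2013), 311–317.

[9] Improving the lower bound on the barrier parameter. Preprint, arXiv:2612.13010 (2026).

[10] *A. S. Lewis*: The convex analysis of unitarily invariant matrix functions. J. Convex Anal. *2* (1995), 173–183.

[11] *X.-H. Miao, S. Guo, N. Qi, J.-S. Chen*: Constructions of complementarity functions and merit functions for circular cone complementarity problem. Comput. Optim. Appl. *63* (2016), 495–522.

[12] *A. S. Nemirovskii, S. M. Semenov*: On polynomial approximation of functions on Hilbert space. Math. USSR, Sb. *21* (1973), 255–277.

[13] *Yu. Nesterov, A. Nemirovskii*: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia, 1994.

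[14] *T. Samakhoana, B. Grimmer*: The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681 (2025).

[15] *J. Tang, Y. Chen*: Smoothing functions and algorithm for nonsymmetric circular cone complementarity problems. Appl. Math., Praha *67* (2022), 209–231.

[16] *J. C. Wells*: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differ. Geom. *8* (1973), 135–152.

[17] *R.-J. Zhang, W. Fu, Y.-H. Dai*: The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404 (2026).
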